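# Limits of Adversarial Resilience for Asynchronous Sampled-Data Integrator Chains with Delayed Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier function methods give sufficient conditions for asynchronous sampled-data agents to remain safe in the presence of adversaries. However, they do not say how tight a constraint any controller could enforce. This paper studies that question for $N$ normal and $F\le N$ adversarial chains of $q$ integrators with unit input bounds, constrained by a bound on the sum of their positions. Each normal agent samples this sum and its first $q-1$ derivatives at predetermined intervals in $[\Gamma-\delta,\Gamma+\delta]$, where $\delta\le\Gamma/2$, and receives the other agents' samples with delay $D$. Let $\theta=F\Gamma/N$, and let $\Lambda$ be $D$ clipped to $[\theta,\Gamma]$. We prove that no deterministic controller enforces a bound of smaller order than $F\Lambda^{(q+1)/2}\theta^{(q-1)/2}$, up to a power of $1+\ln(\Lambda/\theta)$. With exact measurements and designed sampling times, linear controllers attain this order when $N/F$ is large, $D\le\Gamma$ and $\delta\ge(1+\epsilon)(1+1/F)\theta$. They also attain it without communication when $\delta$ is a large multiple of $\sqrt{\Gamma\theta}$. For $\delta\le(1-\epsilon)\theta$, a periodic attack instead forces the order $F\Gamma^q$ of synchronous sampling.

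## I. Introduction

A digital controller cannot react between its sampling times, and a safety guarantee must leave room for what happens in those intervals. Control barrier function (CBF) methods provide this room by adding a margin to the barrier inequality. Usevitch and Panagou [1] developed such a method for multi-agent systems with adversaries, bounded inputs, asynchronous clocks and constraints of high relative degree. Each normal agent solves a quadratic program (QP) using the inputs last received from the others. Its margin is of first order in its longest sampling interval.

Later work has reduced the margins and enlarged the class of constraints. Breeden, Garg and Panagou [2] obtained a loss of safe set that is quadratic in the sampling period, in the absence of adversaries. Zero-order CBFs [3] avoid the use of relative degree, and Usevitch [4] extended the adversarial analysis to matrix-valued constraints. These results are sufficient conditions, and [2]–[4] use a single clock. For a single clock of period $\Gamma$, sliding-mode theory identifies $\Gamma^q$ as the optimal order of accuracy at relative degree $q$ under bounded disturbances [5]. A recent lower bound for Lipschitz disturbances is given in [6].

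A team of agents has many clocks, so it samples far more often than any of its members. Staggered sampling is used to reduce delay in demand response [7], and the effect of clock phases on worst-case gains is analyzed in [8]. Team size and delay are compared in [9] for a scalar plant with unconstrained actuators. To our knowledge, prior work does not determine how much asynchrony can improve safety when inputs are bounded, or how this improvement depends on the exchange of inputs used in [1].

This paper answers both questions, up to a logarithmic factor and outside two ranges of $\delta$ listed in Section IV-D, for the integrator system described in the abstract. With $\theta$ and $\Lambda$ as defined there, the contributions are as follows:

- We prove that every deterministic controller, on every schedule, admits an excursion of order at least
$$F\,\theta^{(q-1)/2}\left(\frac{\Lambda}{1+\ln(\Lambda/\theta)}\right)^{(q+1)/2}.$$
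For $D\le\theta$ this holds even if the agents measure the full state.
- We prove that the excursion is of order at least $(1-\delta/\theta)F\Gamma^q$. Staggering the phases of equal clocks therefore gains at most a constant factor, however many agents there are.
- We match the first bound, up to its logarithm, when $D\le\Gamma$, $\delta\ge(1+\epsilon)(1+1/F)\theta$ and $N/F$ is large. We also match it without any communication when $\delta\ge C\sqrt{\Gamma\theta}$. Both constructions assume exact measurements and designed sampling times.

The first bound rests on the following observation. An agent that sees the output but not the current total input can only shear the joint space of output derivatives and total input. Shears preserve volume, while the adversaries create volume at a rate inversely proportional to the permitted range of the $(q-1)$th output derivative.

Several ingredients have precedents. The information pattern is delayed sharing in the sense of Witsenhausen [10]. Volume arguments are standard in control under data-rate limits [11], although here messages have unlimited precision and the open-loop plant preserves volume. The periodic attack uses the familiar spectral zeros of a zero-order hold (ZOH). Removing those zeros with two different hold lengths parallels multichannel deconvolution [12].

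Section II formulates the problem, Section III proves the lower bounds, Section IV constructs the controllers, and Section V concludes.

## II. Notation and Problem Formulation

The standard basis vectors are $e_j$, and $\|\cdot\|$ is the maximum norm. The matrices $J$ and $\hat J$, of sizes $q$ and $q+1$, have ones on the superdiagonal and zeros elsewhere. The Minkowski sum is $\oplus$. We write $\operatorname{vol}(R)$ for the inner Lebesgue measure of $R$, that is, the supremum of the measures of its compact subsets.

The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $q$ and may change from line to line. Constants $C_\epsilon$ may also depend on $\epsilon$. All signals and sequences are zero at negative times.

### A. Problem Formulation

Consider a set $\mathcal N$ of $N$ normal agents and a set $\mathcal A$ of $F$ adversarial agents, with $1\le F\le N$. Agent $i$ has a scalar position $x_i$, starts at rest at the origin, and obeys
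$$x_i^{(q)}=u_i,\qquad |u_i|\le1,$$
where $q\ge1$. Let $y=\sum_{i\in\mathcal N\cup\mathcal A}x_i$ and $z=(y,\dot y,\dots,y^{(q-1)})$. The safe set is $S_\rho=\{y^2-\rho^2\le0\}$, which confines the centroid of the agents to a corridor. We have
$$y^{(q)}=U+w,\qquad U=\sum_{i\in\mathcal N}u_i,\qquad w=\sum_{j\in\mathcal A}u_j. \tag{1}$$
An *attack* is any piecewise constant signal $w$ with $|w|\le F$. Its switching rate is not restricted.

**Assumption 1.** Each $i\in\mathcal N$ has sampling times $0\le t_i^0<t_i^1<\cdots$, fixed in advance, with
$$\Gamma-\delta\le t_i^{k+1}-t_i^k\le\Gamma+\delta,\qquad 0\le\delta\le\Gamma/2.$$
The input $u_i$ is zero before $t_i^0$ and constant on each $[t_i^k,t_i^{k+1})$.

**Assumption 2.** At each of its sampling times $t$, agent $i$ measures $z(t)$. Its new input is a Borel function, which may depend on $i$ and $t$, of its own samples up to time $t$ and of the samples taken by other normal agents up to time $t-D$. Here $D\in[0,\infty]$.

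The delayed samples determine all inputs chosen up to time $t-D$. The case $D=\infty$ is that of no communication.

**Problem 1.** Determine the smallest enforceable half-width
$$\rho^*(\delta,D)=\inf\ \sup_{w}\ \sup_{t\ge0}|y(t)|,$$
where the infimum is over all schedules and controllers satisfying Assumptions 1 and 2.

The results are stated in terms of
$$\theta=\frac{F\Gamma}{N},\qquad \Lambda=\min\{\max\{D,\theta\},\Gamma\},\qquad L=1+\ln\frac{\Lambda}{\theta}. \tag{2}$$

**Remark 1.** In [1], agents sample the full state, and the age of a received input is not modeled. Theorem 1 with $D=0$ and Theorem 2 both hold under full-state measurement. For $D>\theta$, Theorem 1 uses the restriction that the current measurement is $z(t)$, since individual states could reveal the other agents' inputs. With zero nominal input, the QP of [1] for $S_\rho$ depends only on $z(t)$ and the received inputs, so it obeys this restriction.

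**Remark 2.** The lower bounds do not use the initial state, and they hold for each fixed schedule. They therefore apply to every realization of the clock disturbances in [1] that satisfies Assumption 1, and to every safe set contained in $S_\rho$, including compact ones.

### B. Sampled Dynamics

Fix $\tau>0$ and suppose that $U=U_k$ on each $[k\tau,(k+1)\tau)$. The scaled state $Z_k=\operatorname{diag}(\tau^{-q},\dots,\tau^{-1})\,z(k\tau)$ satisfies
$$Z_{k+1}=AZ_k+BU_k+d_k,\qquad \|d_k\|\le F, \tag{3}$$
where
$$A=e^J,\qquad B=\int_0^1e^{Js}e_q\,ds,\qquad d_k=\int_0^1e^{J(1-s)}e_q\,w((k+s)\tau)\,ds.$$
For $0\le j<q$, the last $j$ entries of $(A-I)^jB$ are zero and entry $q-j$ is one. Hence $(A,B)$ is controllable. Taylor's formula gives
$$|y(t)|\le\tau^q\,(3\|Z_k\|+|U_k|+F),\qquad t\in[k\tau,(k+1)\tau]. \tag{4}$$

## III. Lower Bounds on the Enforceable Safe Set

### A. Preliminaries

Samples are counted with multiplicity, one for each agent that samples at a given time. The first lemma finds intervals on which few agents act.

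**Lemma 1.** *There is an interval $\mathcal I=[t_0,t_0+\Lambda/2)$ containing at most $2F\Lambda/\theta$ samples, whose first quarter contains an interval $[a,t_1)$ of length $\sigma=\theta/128$ with at most $F/4$ samples.*

*Proof.* A half-open interval of length $T$ contains $\lfloor T/s\rfloor\ge T/(2s)$ disjoint half-open subintervals of length $s\le T$. If it contains at most $n$ samples, one of these subintervals contains at most $2ns/T$.

By Assumption 1, a half-open interval of length $\Gamma/2$ contains at most $N$ samples. Taking $s=\Lambda/2$ gives $\mathcal I$. Applying the same fact to the first quarter of $\mathcal I$, with $T=\Lambda/8$ and $s=\sigma$, gives at most $32F\sigma/\theta=F/4$ samples. ∎

The next lemma is a local inequality of Landau–Kolmogorov type.

**Lemma 2.** *Suppose that $|y|\le\rho$ and $|y^{(q)}-\gamma|\le\Omega$ almost everywhere on $[t,t+s]$, for some constant $\gamma$. Then*
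$$|y^{(j)}(t)|\le Cs^{-j}(\rho+\Omega s^q),\qquad 0\le j<q.$$

*Proof.* Let $f$ be the polynomial with $f^{(q)}=\gamma$ whose derivatives of orders $0,\dots,q-1$ agree with those of $y$ at $t$. Then $|f|\le\rho+\Omega s^q/q!$ on $[t,t+s]$. Rescale this interval to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $q$. ∎

The last lemma shows that a thin set grows quickly when it is thickened.

**Lemma 3.** *Let $R\subset\{\xi\in\mathbb R^{q+1}:|\xi_q|\le\ell\}$ with $\ell>0$, and let $b\in\mathbb R^{q+1}$ have $b_q>0$. Then*
$$\operatorname{vol}(R\oplus[-1,1]b)\ge(1+b_q/\ell)\operatorname{vol}(R).$$

*Proof.* It suffices to treat compact $R$. Parametrize each line parallel to $b$ by $\xi_q$. A nonempty section of $R$ by such a line has measure $\mu\le2\ell$. The corresponding section of the sum also contains an interval of length $b_q$ beyond each extreme point. Its measure is therefore at least $\mu+2b_q\ge(1+b_q/\ell)\mu$. Fubini's theorem gives the result. ∎

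### B. Delayed Communication

The following theorem is the main result.

**Theorem 1.** *Under Assumptions 1 and 2, for all $\delta\in[0,\Gamma/2]$ and $D\in[0,\infty]$,*
$$\rho^*(\delta,D)\ge c\,F\,\theta^{(q-1)/2}\,(\Lambda/L)^{(q+1)/2}.$$

*Proof.* The proof first constructs a reachable set of positive volume. It then shows that the normal agents cannot reduce this volume during $\mathcal I$, while the adversaries increase it exponentially. Finally, this growth is compared with what bounded inputs allow.

Fix a schedule and a controller for which $|y|\le\rho<\infty$ under every attack. Take $\mathcal I$ and $[a,t_1)$ from Lemma 1. All attacks below vanish before time $a$.

*Step 1: Canceling the normal agents on $[a,t_1)$.* For $v\in[-F/2,F/2]^q$, let $v(t)$ take the values $v_1,\dots,v_q$ on $q$ equal consecutive parts of $[a,t_1)$. On this interval set
$$w(t)=v(t)+U(a^-)-U(t).$$
This defines $w$ recursively over the sampling times, because $U(t)$ depends only on the attack before $t$. Each sample changes $U$ by at most $2$, so $|U(t)-U(a^-)|\le F/2$ and $|w|\le F$.

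Now $y^{(q)}=U(a^-)+v(t)$ on $[a,t_1)$. Controllability of (3), with step $\sigma/q$, gives
$$z(t_1)=z_*+Gv,\qquad |\det G|=c\,\theta^{q(q+1)/2}, \tag{5}$$
where $z_*$ does not depend on $v$. The choices $v(t)\equiv\pm F/2$ give values of $y(t_1)$ that differ by $F\sigma^q/q!$. Hence $\rho\ge cF\theta^q$.

This proves the theorem for $D\le\theta$, using only causality. From now on let $D>\theta$, so that $\Lambda=\min\{D,\Gamma\}$.

*Step 2: Updates preserve volume.* Each agent samples at most once in $\mathcal I$, and no sample taken in $\mathcal I$ reaches another agent during $\mathcal I$. All data from before $t_0$ are the same for the attacks considered. Consequently
$$U(t)-U(t^-)=\kappa_t(z(t)),\qquad t\in\mathcal I,$$
for fixed Borel functions $\kappa_t$, with $\kappa_t=0$ if no agent samples at $t$. The shear
$$\Sigma_t(z,\nu)=(z,\ \nu+\kappa_t(z))$$
is a Borel bijection of $\mathbb R^{q+1}$ with Borel inverse. By Fubini's theorem it preserves Lebesgue measure, and so it preserves $\operatorname{vol}$.

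After $t_1$, consider attacks $w=\beta+w'$, where $\beta\in[-F/2,F/2]$ is constant and $w'$ is piecewise constant with $|w'|\le F/2$. Define
$$\xi(t)=(z(t),\ U(t^-)+\beta).$$
Let $R(t)$ be the set of values of $\xi(t)$ over all choices of $v$, $\beta$ and $w'$, and let $V(t)=\operatorname{vol}(R(t))$. The quantity $U(t_1^-)$ is a Borel function of $v$, and varying $\beta$ produces an interval of length $F$ above each point (5). Therefore
$$V(t_1)=c\,F^{q+1}\theta^{q(q+1)/2}. \tag{6}$$

*Step 3: Attacks increase volume.* Let $t_2=t_1+\Lambda/4$ and fix $s\in(0,\Lambda/8]$. For $t\in[t_1,t_2]$, let $n(t)$ be the number of samples in $(t,t+s)$, which is a subset of $\mathcal I$. Apply Lemma 2 with $\gamma=U(t)$ and $\Omega=F+2n(t)$. Under every attack,
$$|y^{(q-1)}(t)|\le\ell(t):=C\big(\rho s^{1-q}+Fs+2s\,n(t)\big). \tag{7}$$
Each sample is counted by $n(t)$ on a set of times of length at most $s$. Lemma 1 thus gives
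$$\int_{t_1}^{t_2}\ell(t)\,dt\le C\Lambda\big(\rho s^{1-q}+Fs+Fs^2/\theta\big). \tag{8}$$

Take $t<t'$ in $[t_1,t_2]$ with no sample in $(t,t')$. If $w'$ equals a constant $\omega$ on $[t,t')$, then
$$\xi(t')=e^{\hat J(t'-t)}\,\Sigma_t(\xi(t))+\omega b,\qquad b=\Big(\frac{(t'-t)^q}{q!},\dots,t'-t,\ 0\Big).$$
The matrix $e^{\hat J(t'-t)}$ has determinant one, so the set $R'=e^{\hat J(t'-t)}\Sigma_t(R(t))$ has volume $V(t)$. Moreover,
$$R'\subset R'\oplus[-F/2,F/2]\,b\subset R(t').$$
By (7), $R'$ lies in the slab $|\xi_q|\le\ell(t')$. Lemma 3 yields
$$V(t')\ge\Big(1+\frac{F(t'-t)}{2\ell(t')}\Big)V(t).$$

Apply this along partitions of $[t_1,t_2]$ that contain all sampling times, and let the mesh tend to zero. Since $\ell$ is a positive step function, the limit gives the first inequality below. The second follows from the Cauchy–Schwarz inequality and (8):
$$\ln\frac{V(t_2)}{V(t_1)}\ge\int_{t_1}^{t_2}\frac{F\,dt}{2\ell(t)}\ge\frac{cF\Lambda}{\rho s^{1-q}+Fs+Fs^2/\theta}. \tag{9}$$

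*Step 4: Bounded inputs limit volume.* By Lemma 1, $y^{(q)}$ differs from $U(a^-)$ by at most $F+4F\Lambda/\theta\le5F\Lambda/\theta$ on $[a,t_2]$. The same bound holds for the last entry of $\xi(t_2)$. Since $t_2-a\le\Lambda$, the set $R(t_2)$ lies in a box with side lengths $(10F\Lambda/\theta)\Lambda^j$, $j=0,\dots,q$. Together with (6), this gives $\ln(V(t_2)/V(t_1))\le CL$.

Comparing with (9), there is a constant $c_1\in(0,1/2]$, depending only on $q$, such that
$$\rho s^{1-q}+Fs+\frac{Fs^2}{\theta}\ge c_1\frac{F\Lambda}{L}\qquad\text{for all }s\in(0,\Lambda/8]. \tag{10}$$
Choose $s=(c_1/4)\sqrt{\Lambda\theta/L}$. Since $L\le\Lambda/\theta$, we have $s\le c_1\Lambda/(4L)\le\Lambda/8$. The second and third terms in (10) are each at most $c_1F\Lambda/(4L)$. It follows that
$$\rho\ge\frac{c_1F\Lambda}{2L}\,s^{q-1}=c\,F\,\theta^{(q-1)/2}(\Lambda/L)^{(q+1)/2}.\qquad∎$$

### C. Nearly Equal Sampling Periods

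Theorem 1 leaves room for a large improvement over synchronous sampling. The next theorem shows that such an improvement requires unequal sampling intervals.

**Theorem 2.** *Under Assumption 1, if $\delta<\theta$, then for every $D$,*
$$\rho^*(\delta,D)\ge F\Big(1-\frac\delta\theta\Big)\Big(\frac{3\Gamma}{8\pi}\Big)^q.$$
*The bound holds even if the normal agents' inputs may depend on the entire attack.*

*Proof.* Let $P=\Gamma-\delta^2/\Gamma\ge3\Gamma/4$ and $\omega=2\pi/P$. Every $H\in[\Gamma-\delta,\Gamma+\delta]$ satisfies $H(1-\delta/\Gamma)\le P\le H(1+\delta/\Gamma)$. Hence $|H-P|\le H\delta/\Gamma$.

For $s\in[0,P)$, let $\varphi_s(t)=\sin\omega(t-s)$ and use the attack $w=F\operatorname{sgn}\varphi_s$. A held input on $[a,a+H)$ contributes to $\int U\varphi_s$ at most $|\int_a^{a+H}\varphi_s|$ in absolute value. This bound does not depend on the controller, and its average over $s$ is
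$$\frac2\pi\cdot\frac2\omega\Big|\sin\frac{\pi H}{P}\Big|\le\frac2\pi|H-P|\le\frac2\pi\cdot\frac{H\delta}{\Gamma}.$$
Each agent has at most one incomplete hold in $[0,T]$. By (1), the average over $s$ of $\int_0^Ty^{(q)}\varphi_s\,dt$ is therefore at least
$$\frac2\pi\Big(F-\frac{N\delta}{\Gamma}\Big)T-N(\Gamma+\delta).$$

Suppose that $|y|\le\rho$ under every attack. Since $|y^{(q)}|\le N+F$, Lemma 2 bounds $z$ uniformly. After $q$ integrations by parts, the same average is at most $(2/\pi)\rho\,\omega^qT$ plus a constant independent of $T$. Letting $T\to\infty$ gives $\rho\,\omega^q\ge F-N\delta/\Gamma=F(1-\delta/\theta)$. ∎

## IV. Controllers Attaining the Bounds

We first design two feedback laws for a fictitious single agent with dynamics (3). We then divide their work among the normal agents.

### A. Preliminaries

The first law needs only slightly more authority than the adversaries have. It combines the delayed disturbance cancellation of [13] with a small correction.

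**Lemma 4.** *For each $\epsilon\in(0,1]$ there is a linear feedback $U_k=U_k(Z_0,\dots,Z_k)$ for (3) such that $|U_k|\le(1+\epsilon)F$ and $|y|\le C_\epsilon F\tau^q$ under every attack.*

*Proof.* For $\|d\|\le F$ and a positive integer $M$, consider the linear system
$$\sum_{i=1}^q\alpha_i(d)\,A^{-iM}B=d-(e_q^Td)\,A^{-1}B. \tag{11}$$
For $0\le l<q$, entry $q-l$ of $A^{-j}B$ is $\int_0^1(s-j)^l/l!\,ds$. Divide row $q-l$ of (11) by $M^l$. As $M\to\infty$, the coefficient matrix tends to the matrix with entries $(-i)^l/l!$, which is invertible by the Vandermonde formula.

The last entry of the right side of (11) is zero, so the scaled right side is $O(F/M)$. For some $M$ depending only on $q$ and $\epsilon$, the functions $\alpha_i$ are thus well defined and linear, with $\sum_i|\alpha_i(d)|\le\epsilon F$.

At step $k$, equation (3) determines $d_0,\dots,d_{k-1}$. Set
$$U_k=-e_q^Td_{k-1}-\sum_{i=1}^q\alpha_i(d_{k-iM}).$$
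Then $|U_k|\le(1+\epsilon)F$. By (11), the total contribution of $d_j$ to $Z_k$ vanishes for $k>j+qM$. Hence $\|Z_k\|\le C_\epsilon F$, and (4) gives the result. ∎

**Remark 3.** If $N\ge2F$, all agents can sample at the times $k\Gamma$ and apply $U_k/N$ from Lemma 4. This needs no communication and gives $\rho^*(\delta,D)\le CF\Gamma^q$. Theorem 2 is therefore tight in order when $N\ge 2F$ and $\delta\le(1-\epsilon)\theta$.

The second law must work without knowledge of the current total input. The update $U_k=U_{k-1}+KZ_k$ has this property, since an agent can add $KZ_k$ to its own input. When $d_k=0$, it maps $(Z_k,U_{k-1})$ to $(Z_{k+1},U_k)$ by the matrix
$$\Phi(K)=\hat A\,\Sigma(K),\qquad \hat A=\begin{bmatrix}A&B\\0&1\end{bmatrix}=e^{\hat J},\qquad \Sigma(K)=\begin{bmatrix}I&0\\K&1\end{bmatrix}.$$
These matrices have determinant one, so no product of them is a contraction. Contraction will come from withdrawing old increments. Let $E=e_{q+1}e_{q+1}^T$.

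**Lemma 5.** *There are an integer $p\ge1$ and row vectors $K^0,K^1,\dots,K^p$, depending only on $q$, such that $\Phi(K^0)^p=I$ and $\Psi-E$ is nilpotent, where $\Psi=\Phi(K^p)\cdots\Phi(K^1)$.*

*Proof.* Let $\hat b=\hat Ae_{q+1}$. The pair $(\hat A,\hat b)$ is controllable by the argument used for $(A,B)$. By pole placement, there is a row $(K^0,k')$ for which $\hat A+\hat b\,(K^0,k')$ has characteristic polynomial $\lambda^{q+1}+(-1)^{q+1}$.

The determinant of this matrix is then one. It also equals $1+k'$, so $k'=0$ and the matrix is $\Phi_0:=\Phi(K^0)$. The Cayley–Hamilton theorem gives $\Phi_0^{2q+2}=I$. Feedback preserves controllability and $\Phi_0e_{q+1}=\hat b$. Thus the vectors $v_j=\Phi_0^je_{q+1}$, $1\le j\le q+1$, form a basis.

Let $\mathcal G$ be the semigroup of products of matrices $\Phi(K)$ whose number of factors is a positive multiple of $2q+2$. For $1\le j\le q+1$, it contains
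$$\Phi_0^{j-1}\,\Phi(K^0+K)\,\Phi_0^{2q+2-j}=\Phi_0^j\,\Sigma(K)\,\Phi_0^{-j}=I+v_j\,(K,0)\,\Phi_0^{-j}.$$
As $K$ varies, $(K,0)\Phi_0^{-j}$ ranges over all rows that annihilate $v_j$. In the basis $(v_j)$, therefore, $\mathcal G$ contains every elementary matrix that adds a multiple of one row to another. Every real matrix of determinant one is a product of these, so $\mathcal G=SL_{q+1}(\mathbb R)$.

Finally, let $E'=e_{q+1}(e_{q+1}^T+(-1)^qe_1^T)$. Expansion along the first column gives $\det(\hat J+E')=1$. Since $E'$ is an idempotent of rank one, $Q^{-1}E'Q=E$ for some invertible $Q$. The matrix $\Psi=Q^{-1}(\hat J+E')Q$ lies in $\mathcal G$, and $\Psi-E=Q^{-1}\hat JQ$ is nilpotent. Take $p$ and $K^1,\dots,K^p$ from a factorization of $\Psi$ in $\mathcal G$. ∎

Fix an integer $r\ge1$, and call the steps $jp,\dots,jp+p-1$ *block $j$*. In blocks with $r\mid j$, let the gains $K_k$ be $K^1,\dots,K^p$ in order. In all other blocks let $K_k=K^0$. The second law is
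$$U_k=\sum_{l=(j-r)p}^{k}K_lZ_l\qquad\text{for }k\text{ in block }j. \tag{12}$$
Its increment $U_k-U_{k-1}$ depends only on $Z_k$ and on samples $Z_l$ with $l<k-rp$.

**Lemma 6.** *There is a positive integer $C_0$, depending only on $q$, such that under (12) and every attack,*
$$|U_k|\le C_0rF,\qquad |K_kZ_k|\le C_0rF,\qquad |y|\le C_0rF\tau^q.$$

*Proof.* Let $\Delta_j$ be the sum of $K_kZ_k$ over block $j$, and put
$$\bar U_j=\Delta_{j-r}+\dots+\Delta_{j-1},\qquad Y_j=(Z_{jp},\bar U_j).$$
Within block $j$, the input starts from $\bar U_j$ and receives the increments $K_kZ_k$. A block has $p$ steps and its gains come from a fixed finite set. Hence
$$(Z_{(j+1)p},\ \bar U_j+\Delta_j)=\Pi_jY_j+O(F), \tag{13}$$
where $\Pi_j=\Psi$ if $r\mid j$ and $\Pi_j=I$ otherwise. Since $\bar U_{j+1}=\bar U_j+\Delta_j-\Delta_{j-r}$,
$$Y_{j+1}=\Pi_jY_j-\Delta_{j-r}\,e_{q+1}+O(F). \tag{14}$$

If $r\nmid j$, the last entry of (13) gives $\Delta_j=O(F)$. The same holds for $\Delta_{j-r}$, so (14) gives $Y_{j+1}=Y_j+O(F)$.

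If $r\mid j$, every term of $\bar U_j$ other than $\Delta_{j-r}$ is $O(F)$. Thus $\Delta_{j-r}e_{q+1}=EY_j+O(rF)$, and (14) gives $Y_{j+1}=(\Psi-E)Y_j+O(rF)$. Combining the two cases,
$$Y_{j+r}=(\Psi-E)Y_j+O(rF)\qquad\text{whenever }r\mid j.$$
Since $Y_0=0$ and $(\Psi-E)^{q+1}=0$, it follows that $Y_j=O(rF)$ for all $j$. The same bound then holds for $Z_k$ and $U_k$ within each block, and (4) gives the result. ∎

### B. Delayed Communication

The next theorem matches Theorem 1 up to the logarithm. For large $F$, its condition on $\delta$ is nearly the one that Theorem 2 shows to be necessary.

**Theorem 3.** *For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ with the following property. If $N\ge C_\epsilon F$, $D\le\Gamma$ and*
$$(1+\epsilon)(1+1/F)\,\theta\le\delta\le\Gamma/2,$$
*then*
$$\rho^*(\delta,D)\le C_\epsilon F\,\theta^{(q-1)/2}\Lambda^{(q+1)/2}.$$
*The controller is linear, and every agent uses one of two constant sampling periods.*

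*Proof.* We form two teams. The first reproduces the law of Lemma 4 with a delay of one period. The second applies the increments of (12) at once and holds each for one period. The members of a *group* sample together and share the group's input equally. Unassigned agents apply zero and use either of the two periods.

*Step 1: The first team.* Let $g_0=\lceil(1+\epsilon/4)F\rceil\le(1+\epsilon/4)(F+1)$. Let $m$ be the largest integer with $(2m+1)g_0\le(1-\epsilon/8)N$. For large $N/F$ we have $m\ge1$ and $(2m+1)g_0\ge(1-\epsilon/4)N$. Put $\tau_0=2\Gamma/(2m+1)$. Then
$$\frac{\tau_0}{2}\le\frac{1+\epsilon/4}{1-\epsilon/4}\cdot\frac{(F+1)\Gamma}{N}\le(1+\epsilon)(1+1/F)\theta\le\min\{\delta,4\theta\}.$$
The periods $m\tau_0=\Gamma-\tau_0/2$ and $\Gamma':=(m+1)\tau_0=\Gamma+\tau_0/2$ therefore satisfy Assumption 1.

Form $m$ groups with period $m\tau_0$ and $m+1$ groups with period $\Gamma'$, each of $g_0$ agents. Stagger them so that one group of each kind samples at every time $k\tau_0$. Given a sequence with $|W_k|\le g_0$, let the long-period group apply $W_k$ and the short-period group apply $-W_{k-1}$. The team's total input on $[k\tau_0,(k+1)\tau_0)$ is
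$$\sum_{l=k-m}^kW_l-\sum_{l=k-m+1}^kW_{l-1}=W_k. \tag{15}$$

*Step 2: The second team.* Put
$$r=\big\lceil\sqrt{\Lambda/\theta}\,\big\rceil,\qquad g_1=2C_0rF,\qquad m_1=\Big\lfloor\frac{\epsilon N}{8g_1}\Big\rfloor,\qquad \tau_1=\frac{\Gamma'}{m_1}.$$
Since $r\le2\sqrt{N/F}$, we have $m_1\ge1$ for large $N/F$. From $\Gamma\le\Gamma'\le3\Gamma/2$ we obtain
$$r\theta\le\tau_1\le48C_0r\theta/\epsilon,\qquad r\tau_1\ge\Lambda\ge D. \tag{16}$$
Form $m_1$ groups of $g_1$ agents with period $\Gamma'$, one of which samples at every time $k\tau_1$. The two teams together use at most $N$ agents.

*Step 3: Inputs and resulting trajectory.* Given an attack $w$, consider two copies of (1), both driven by $w$. The copy $(z^0,U^0)$ uses Lemma 4 with parameter $\epsilon/4$ and step $\tau_0$. The copy $(z^1,U^1)$ uses (12) with step $\tau_1$.

The first team uses $W_k=U^0_{k-m-1}$. The group of the second team that samples at $k\tau_1$ applies $U^1_k-U^1_{k-1}$. All individual inputs lie in $[-1,1]$ by Lemmas 4 and 6. By (15) and a telescoping sum,
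$$U(t)=U^1(t)-U^1(t-\Gamma')+U^0(t-\Gamma').$$
The same combination of the two copies is driven by $w(t)-w(t-\Gamma')+w(t-\Gamma')=w(t)$. Linearity therefore gives
$$z(t)=z^1(t)-z^1(t-\Gamma')+z^0(t-\Gamma'). \tag{17}$$
By Lemmas 4 and 6 and by (16),
$$|y|\le2C_0rF\tau_1^q+C_\epsilon F\tau_0^q\le C_\epsilon Fr^{q+1}\theta^q.$$
Since $r\le2\sqrt{\Lambda/\theta}$, this is the claimed bound.

*Step 4: Verification of Assumption 2.* We claim that the samples of the actual $z$ up to time $t$ determine $U^0$ and $U^1$ on $[0,t]$, together with $z^0$ and $z^1$ at the sampling times in $[0,t]$. The maps involved are linear and independent of $w$.

To see this, note that for $\iota=0,1$ the difference $z^\iota(t)-z(t)$ is the response of the integrator chain to $U^\iota-U$ on $[0,t)$, in which $w$ cancels. At a sampling time, this difference is known from earlier samples by induction. The new sample then determines $z^\iota(t)$, and hence any update of $U^\iota$ at $t$. This proves the claim.

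At time $t$, the first team needs $U^0$ only up to $t-\Gamma'\le t-D$. By (12) and (16), the second team needs samples of $z^1$ from before $t-D$, together with
$$z^1(t)=z(t)+(z^1-z^0)(t-\Gamma'),$$
which follows from (17). The first term is its current measurement. The second is the response to $U^1-U^0$ on $[0,t-\Gamma']$. All of these quantities are available under Assumption 2. ∎

### C. No Communication

With a larger spread of sampling intervals, the law (12) can be implemented without messages or memory.

**Theorem 4.** *There is a constant $C$ such that, if $C\sqrt{\Gamma\theta}\le\delta\le\Gamma/2$, then for every $D\in[0,\infty]$,*
$$\rho^*(\delta,D)\le CF\,\theta^{(q-1)/2}\,\Gamma^{(q+1)/2}.$$
*Each input is a predetermined linear function of the agent's current sample alone.*

*Proof.* Let $r=\lfloor\sqrt{N/(3pC_0F)}\rfloor$. If $C\ge\sqrt{3pC_0}$, the hypothesis implies $r\ge1$ and
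$$\frac{\Gamma}{2r+1}\le\sqrt{3pC_0\Gamma\theta}\le\delta.$$
Put $\tau=2\Gamma/((2r+1)p)$. Every interval of between $rp$ and $(r+1)p$ steps then satisfies Assumption 1.

Form $(2r+1)p$ groups of $C_0rF$ agents. This uses at most $3pC_0r^2F\le N$ agents. Step $k=jp+i$, where $0\le i<p$, is assigned to the group numbered $k$ modulo $(2r+1)p$. That group samples at step $k$ and applies $K_kZ_k$. It next samples at step $(j+r+1)p$ and applies zero until its next assigned step.

The two holds last $(r+1)p-i$ and $rp+i$ steps, so both are admissible. At a step $k$ in block $j$, the increments still being held are exactly those from steps $(j-r)p,\dots,k$. The total input is therefore (12). By Lemma 6, all individual inputs lie in $[-1,1]$, and
$$|y|\le C_0rF\tau^q\le C_0F\Gamma^qr^{1-q}\le CF\,\theta^{(q-1)/2}\,\Gamma^{(q+1)/2}.\qquad∎$$

### D. Discussion

The table collects the results for fixed $q$ and $\epsilon$ and large $N/F$.

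| Spread $\delta\le\Gamma/2$ | Delay | Order of $\rho^*/(F\Gamma^q)$ | Gap between bounds |
|---|---|---|---|
| $\delta\le(1-\epsilon)\theta$ | any | $1$ | constant |
| $\delta\ge(1+\epsilon)(1+1/F)\theta$ | $D\le\theta$ | $(F/N)^q$ | constant |
| $\delta\ge(1+\epsilon)(1+1/F)\theta$ | $\theta<D\le\Gamma$ | $(D/\Gamma)^{(q+1)/2}(F/N)^{(q-1)/2}$ | $L^{(q+1)/2}$ |
| $\delta\ge C\sqrt{\Gamma\theta}$ | $\Gamma<D\le\infty$ | $(F/N)^{(q-1)/2}$ | $L^{(q+1)/2}$ |

These bounds have three consequences for the framework of [1].

First, a guarantee that is to hold for all schedules must cover synchronous clocks. No refinement of the margin or of the QP can then improve on the order $F\Gamma^q$.

Second, unequal periods can be worth a factor of order $(N/F)^q$. With prompt communication and with $F$ and $N/F$ large, this entire gain appears as $\delta/\Gamma$ passes from slightly below $F/N$ to slightly above it.

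Third, agents that measure only $z$ cannot dispense with the exchange of inputs. Removing it costs a factor of order at least $\big((N/F)/(1+\ln(N/F))\big)^{(q+1)/2}$ relative to the second row. Without communication, single integrators gain at most a logarithmic factor from asynchrony, whereas double integrators can gain a factor of order $\sqrt{N/F}$.

The results leave some gaps. We do not know whether the logarithm in Theorem 1 is necessary. The table omits the transition window around $\delta=\theta$. For $D>\Gamma$ it also omits spreads between $\theta$ and $C\sqrt{\Gamma\theta}$. The controllers require exact measurements and a common, exact time base. They keep $y$ bounded along trajectories from rest, but they do not constrain individual positions. No attempt was made to optimize the constants.

## V. Conclusion

This paper bounded the narrowest corridor that asynchronous sampled-data integrator chains can enforce against adversaries. In the regimes listed in Section IV-D, the upper and lower bounds agree up to a constant or a logarithmic factor. They identify $F/N$ as the critical relative spread of the sampling intervals when $F$ and $N/F$ are large and messages are prompt. Above that spread, and for delays between $\theta$ and $\Gamma$, the delay enters with the exponent $(q+1)/2$. Future work includes closing the logarithmic gap and extending the controllers to noisy clocks and nonlinear agents.

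## References

[1] J. Usevitch and D. Panagou, "Adversarial resilience for sampled-data systems under high-relative-degree safety constraints," *IEEE Trans. Automatic Control*, vol. 68, no. 3, pp. 1537–1552; arXiv:2102.05014, 2021.

[2] J. Breeden, K. Garg, and D. Panagou, "Control barrier functions in sampled-data systems," *IEEE Control Systems Letters*, vol. 6, pp. 367–372; arXiv:2103.03677, 2021.

[3] X. Tan, E. Daş, A. D. Ames, and J. W. Burdick, "Zero-order control barrier functions for sampled-data systems with state and input dependent safety constraints," arXiv:2411.17079, 2024.

[4] J. Usevitch, "Adversarial robustness for matrix control barrier functions in sampled-data systems," arXiv:2603.18307, 2026.

[5] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, no. 6, pp. 1247–1263, 1993; and "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, no. 5, pp. 823–830, 2005.

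[6] M. Zapf, B. Andritsch, L. Fridman, and M. Horn, "Implicit discretization of PID-like sliding-mode control with third-order output accuracy," arXiv:2611.17863, 2026.

[7] Y. Chen, A. Bušić, and S. Meyn, "Individual risk in mean-field control models for decentralized control, with application to automated demand response," arXiv:1409.6941, 2014.

[8] H. Ito, "Effects of nonsynchronism on multirate sampled-data systems: $L_p$ worst-case performance, robustness and computation," Tech. Rep. CSSE-9, Kyushu Institute of Technology, 2000.

[9] O. Kuznetsov and E. Frontoni, "Width, memory, and delay: A resource accounting for the limits of flat multi-agent systems," arXiv:2608.00028, 2026.

[10] H. S. Witsenhausen, "Separation of estimation and control for discrete time systems," *Proc. IEEE*, vol. 59, no. 11, pp. 1557–1566, 1971.

[11] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, no. 1, pp. 108–137, 2007.

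[12] S. D. Casey and D. F. Walnut, "Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms," *SIAM Review*, vol. 36, no. 4, pp. 537–577, 1994.

[13] W.-C. Su, S. V. Drakunov, and Ü. Özgüner, "An $O(T^2)$ boundary layer in sliding mode for sampled-data systems," *IEEE Trans. Automatic Control*, vol. 45, no. 3, pp. 482–485, 2000.
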